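# Point Decisions for Long Identified Intervals: The Limits of Semiparametric Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Song (2014) recommends the mid-point of efficient bound estimators as a minimax regret decision for an interval-identified parameter, using asymptotics in which the interval has length of order $n^{-1/2}$. This paper determines how much longer the interval can be when the loss is quadratic and regret is evaluated uniformly over the model. In general it cannot be longer: for any lengths of larger order, there is a model with uniformly efficient bound estimators in which no decision has maximal regret of order $1/n$. We then find the exact limit in a missing-outcome model with ignorable selection on covariates, an unknown design density bounded above and below, and Hölder nuisance functions whose total smoothness per dimension is $s>1/2$. There the bounds are efficiently estimable, but Song's regret bound is attainable if and only if the lengths are $o(n^{s-1})$. With unrestricted lengths and $1/2<s<1$, the minimax regret is $n^{-s}\exp\{-2\sqrt{\gamma s(1-s)\log n}\}$ up to a power of $\log n$, where $\gamma$ is an explicit function of the design bounds.

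Key words and Phrases: Interval Identification, Minimax Regret, Semiparametric Efficiency, Bias-Variance Trade-off.

JEL Classifications: C13, C14, C44.

## 1 Introduction

A decision-maker often has to report one number for a quantity that the data only confine to an interval. If she knew the interval, she would report its mid-point. Her regret is the additional worst-case risk that she bears because the end points must be estimated. In many applications the end points involve regressions or selection probabilities that are themselves estimated nonparametrically.

Song (2014) connects this problem to semiparametric efficiency. Under quadratic loss, his lower bound for $n$ times the regret is the efficiency bound for the mid-point, and his recommended decision is the mid-point of efficient bound estimators. The analysis uses *near identification*, where the interval shrinks at the rate $n^{-1/2}$. Attainment is proved for a loss truncated at distances of that order. The bound itself does not involve the length of the interval, and with unbiased Gaussian estimators the mid-point attains it at every length. One would therefore like to extend the result to the long intervals met in practice.

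This paper shows how far such an extension can go. Efficiency alone permits none. Whenever the lengths are of larger order than $n^{-1/2}$, there is a model with uniformly efficient bound estimators in which the normalized maximal regret of *every* decision diverges (Theorem 4).

In a standard missing-outcome model, the limit is set by the total smoothness per dimension, $s$, of two nuisance functions. Efficient estimation is possible when $s>1/2$. For such $s$, Song's bound is attainable exactly when the lengths are $o(n^{s-1})$. Unrestricted lengths thus require $s>1$, twice the threshold for efficiency. Beyond the limit, we find the minimax regret up to a logarithmic factor. When the lengths are of larger order than $n^{s-1}$, every decision with mean squared error uniformly of order $1/n$ is suboptimal by a diverging factor (Theorems 1 and 2).

Recent asymptotic treatments of decisions under partial identification include Christensen, Moon and Schorfheide (2023), Kido (2023), and Montiel Olea, Qiu and Stoye (2026). Like Song, they work with Gaussian limit experiments. The obstruction found here is absent from those experiments, because it comes from changes of size $o(n^{-1/2})$ in the bounds. Semenova (2026) studies a related regret that arises from an unknown sensitivity budget.

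The closest statistical work concerns estimation of a mean with data missing at random. Robins, Li, Tchetgen and van der Vaart (2008) introduced the projected parameters and multi-resolution U-statistics on which our decisions build. Robins, Tchetgen Tchetgen, Li and van der Vaart (2009) showed that $\sqrt n$-estimation requires $s\ge 1/2$, using priors with random signs that we adapt. Liu, Mukherjee, Newey and Robins (2017) obtained efficiency for $s>1/2$ without smoothness of the design, and Newey and Robins (2018) studied fast remainder rates. Regret calls for a different quantity, the least bias compatible with a given mean squared error, which Theorem 3 provides.

The other tools also have precedents. Bias-variance lower bounds are developed by Low (1995) and Derumigny and Schmidt-Hieber (2023). The pairing of polynomial approximation with moment matching comes from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Wu and Yang (2019) apply it to the reciprocal function, and Zeng, Balakrishnan, Han and Kennedy (2024) use moment matching for treatment effects with discrete covariates. We claim no priority for these techniques, and we do not treat estimation rates for $s<1/2$.

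## 2 Model, Loss, and Regret

Let $Y\in[0,1]$ be an outcome, $X\in[0,1]^p$ a covariate vector, $A\in\{0,1\}$ a selection indicator, and $W\in\{0,1\}$ a response indicator. Selection is ignorable: $A$ is independent of $(Y,W)$ given $X$. Response may depend on $Y$ in any way. We observe $n$ i.i.d. copies of $(X,A,AW,AWY)$ with law $P$, and the object of interest is $\theta_0=\mathbf EY$.

Put $V=WY+(1-W)/2$ and
$$a(x)=\frac1{P\{A=1|X=x\}},\quad b(x)=\mathbf E[V|X=x,A=1],\quad q(x)=P\{W=0|X=x,A=1\}.$$
The *design density* $g$ is defined by $P\{X\in dx,A=1\}=g(x)dx$, so that $X$ has density $ag$. The identified interval is $[\theta_L,\theta_U]=[\mu-\Delta/2,\mu+\Delta/2]$, where
$$\mu=\int abg\quad\text{and}\quad \Delta=\int aqg .$$

Let $\|\cdot\|_t$ be the Hölder norm of order $t$, with $t=1$ meaning Lipschitz. Fix $s_a,s_b>0$, $H>2$ and $0<g_-<1/2<g_+<\infty$.

**Assumption 1:** The model $\mathcal P$ consists of all laws with $\|a\|_{s_a},\|b\|_{s_b},\|q\|_{s_b}\le H$ and $g_-\le g\le g_+$.

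**Assumption 2:** $s\equiv(s_a+s_b)/p>1/2$.

Positive constants $c,C$ depend only on the model and may change between occurrences. A bar denotes a sample mean.

At interior points of the model, the efficient influence functions of $\theta_U$ and $\theta_L$ are $\varphi_U,\varphi_L=\varphi\pm\varphi_\Delta/2$ (e.g. Hahn (1998)), where
$$\varphi=b(X)+Aa(X)\{V-b(X)\}-\mu,\qquad \varphi_\Delta=q(X)+Aa(X)\{1-W-q(X)\}-\Delta .$$
We call bound estimators *uniformly efficient* if
$$\sup_{P}\,n\mathbf E_P(\tilde\theta_j-\theta_j-\bar\varphi_j)^2\to0,\qquad j=L,U.\tag{1}$$
They exist under Assumptions 1 and 2, as we verify after Lemma A6.

A decision $\hat d$ is any measurable function of the sample. Its normalized regret is Song's identifiable maximal risk less that of an oracle who knows $P$:
$$\begin{aligned}\mathcal R_n(\hat d,P)&=n\Big\{\sup_{\theta\in[\theta_L,\theta_U]}\mathbf E_P(\hat d-\theta)^2-\frac{\Delta^2}4\Big\}\\&=n\mathbf E_P(\hat d-\mu)^2+n\Delta\,|\mathbf E_P\hat d-\mu| .\end{aligned}\tag{2}$$
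Song's bound under quadratic loss is $v(P)=\mathbf E_P\varphi^2$.

Let $\mathcal P(\delta)=\{P\in\mathcal P:\Delta\le\delta\}$, so that $\mathcal P(1)=\mathcal P$. A sequence of decisions *attains the bound for lengths* $\delta_n\in(0,1]$ if
$$\limsup_{n\to\infty}\sup_{P\in\mathcal P(\delta_n)}\{\mathcal R_n(\hat d,P)-v(P)\}\le0 .$$

## 3 Minimax Regret Decisions

### 3.1 Overview and Examples

Bias enters (2) linearly. Efficiency makes the bias $o(n^{-1/2})$, which suffices when $\Delta=O(n^{-1/2})$. An interval of fixed length calls for a bias of order $1/n$ or less.

Heuristically, a decision that resolves the covariate space into $k$ cells has bias of order $k^{-s}$, and it can remain efficient only while $k$ is small relative to $n$. The last term of (2) is then at least of order
$$r_n\equiv\delta_nn^{1-s}.$$
When $r_n$ is large, it pays to use more cells than observations and accept a larger variance. This requires dividing by $g$ in cells that are mostly empty. Polynomials in $g$ can be estimated without bias, and those of degree $m$ approximate $1/g$ on $[g_-,g_+]$ with an error of order $\tau^m=e^{-\gamma m}$, where
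$$\tau\equiv\frac{\sqrt{g_+}-\sqrt{g_-}}{\sqrt{g_+}+\sqrt{g_-}},\qquad\gamma\equiv\log\frac1\tau .$$
Balancing the degree against the number of cells reduces the regret from $r_n$ to about $\Lambda(r_n)$, where
$$\Lambda(r)\equiv r\exp\{-2\sqrt{s\gamma\log r}\},\qquad r\ge1 .$$

**Example 1 (Survey Nonresponse):** Let $A$ indicate that a household is contacted and $W$ that it agrees to answer. Contact depends on covariates through an unknown probability, and refusal may depend on the answer. The interval is a covariate-adjusted version of the one in Song's Example 1. See also Horowitz and Manski (1998).

**Example 2 (Attrition in an Observational Study):** Let $A$ be an unconfounded treatment, $Y$ the potential outcome under treatment, and $W$ the indicator of remaining in the study if treated. Then $\theta_0$ is the mean potential outcome, with no assumption on attrition.

### 3.2 Regret Bounds and Their Attainment

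Theorem 1 gives lower bounds, and Theorem 2 gives a decision that matches them.

**THEOREM 1:** *Suppose that Assumptions 1 and 2 hold, and let $\delta_n\in(0,1]$. For any sequence of decisions $\hat d$, the following hold, with suprema over $P\in\mathcal P(\delta_n)$.*

*(i) $\liminf_n\sup_P\{\mathcal R_n(\hat d,P)-v(P)\}\ge0$. The inequality is strict along any subsequence on which $r_n$ is bounded away from zero.*

*(ii) $\sup_P\mathcal R_n(\hat d,P)\ge c\Lambda(r_n)$ whenever $r_n\ge1$.*

*(iii) If $\sup_Pn\mathbf E_P(\hat d-\mu)^2=O(1)$, then $\liminf_nr_n^{-1}\sup_P\mathcal R_n(\hat d,P)>0$.*

**THEOREM 2:** *Suppose that Assumptions 1 and 2 hold. There is one sequence of decisions $\tilde d$, depending on the constants of the model but not on $\delta_n$, such that the following hold for all $\delta_n\in(0,1]$.*

*(i) If $r_n\to0$, then $\tilde d$ attains the bound for lengths $\delta_n$.*

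*(ii) If $r_n=O(1)$, then $\sup_{\mathcal P(\delta_n)}\mathcal R_n(\tilde d,P)=O(1)$.*

*(iii) If $r_n\to\infty$, then $\sup_{\mathcal P(\delta_n)}\mathcal R_n(\tilde d,P)\le\Lambda(r_n)(\log r_n)^C$ for large $n$.*

**REMARKS 1:** The bound is attainable if and only if $\delta_n=o(n^{s-1})$. For unrestricted lengths and $1/2<s<1$, the unnormalized minimax regret is
$$n^{-s}\exp\big\{-2\sqrt{\gamma s(1-s)\log n}+O(\log\log n)\big\}.$$

**2:** Theorem 1(iii) covers the mid-point of any uniformly efficient bound estimators. When $r_n\to\infty$, the ratio of its maximal regret to that of $\tilde d$ diverges.

**3:** These results do not contradict Song's attainment theorem, which concerns a truncated loss under near identification. They limit what can be gained by removing those restrictions.

**Examples 1 and 2 (Cont'd):** Let $a$, $b$ and $q$ be Lipschitz, so that $s=2/p$. The bounds are efficiently estimable for $p=1,2,3$. With one covariate, Song's bound is attainable for unrestricted lengths. With two, the minimax regret is still of order $1/n$, but the bound is attainable only if $\delta_n\to0$. With three, it is attainable only if $\delta_n=o(n^{-1/3})$, and the minimax regret for unrestricted lengths is $n^{-2/3+o(1)}$.

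The rates above come from the following trade-off.

**THEOREM 3:** *Suppose that Assumptions 1 and 2 hold. Let $B_n(N)$ be the infimum of $\sup_{\mathcal P}|\mathbf E_P\hat d-\mu|$ over decisions with $\sup_{\mathcal P}n\mathbf E_P(\hat d-\mu)^2\le N$. There is a constant $N_0$ such that for $N_0\le N\le n$,*
$$c\le n^{s}\exp\{2\sqrt{s\gamma\log N}\}\,B_n(N)\le(\log N)^C .$$

## 4 Other Models and Losses

The next theorem shows that near identification is the exact range in which uniform efficiency alone guarantees attainment.

**THEOREM 4:** *Let $\delta_n\in(0,1]$.*

*(i) If $\sqrt n\delta_n=O(1)$, then in any model where (1) holds and $v$ is bounded, $(\tilde\theta_U+\tilde\theta_L)/2$ attains the bound for lengths $\delta_n$.*

*(ii) If $\sqrt n\delta_n\to\infty$, there is a model $\mathcal P^*$, not depending on $n$, in which uniformly efficient bound estimators exist and*
$$\inf_{\hat d}\ \sup_{P\in\mathcal P^*:\,\Delta\le\delta_n}\mathcal R_n(\hat d,P)\to\infty .$$

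Finally, we consider a known design and the other losses $|d-\theta|^\alpha$, $\alpha\in[1,2]$, studied by Song. Define
$$\mathcal R_{n,\alpha}(\hat d,P)=n^{\alpha/2}\Big\{\sup_{\theta\in[\theta_L,\theta_U]}\mathbf E_P|\hat d-\theta|^\alpha-(\Delta/2)^\alpha\Big\}.$$

**THEOREM 5:** *Suppose that Assumptions 1 and 2 hold.*

*(i) If $r_n\to\infty$, the minimax value of $\mathcal R_n$ over $\{P\in\mathcal P(\delta_n):g\equiv1/2\}$ is of exact order $r_n^{1/(1+s)}$.*

*(ii) For $\alpha\in[1,2]$, the minimax value of $\mathcal R_{n,\alpha}$ over $\mathcal P$ is bounded if $s\ge\alpha/2$, and equals $n^{\alpha/2-s+o(1)}$ otherwise.*

Knowing the design therefore slows the divergence but does not prevent it. Among these losses, only absolute loss keeps the normalized regret bounded for every $s>1/2$.

## 5 Conclusion

Efficient estimation controls bias to the order $n^{-1/2}$, and regret on a long interval is sensitive to much smaller biases. In the model studied here, this doubles the smoothness needed to attain the quadratic regret bound for unrestricted lengths.

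We have not determined the power of the logarithm that separates Theorems 1(ii) and 2(iii). The decision in Theorem 2 uses the smoothness indices and design bounds. It serves to show that the lower bounds are sharp, and we make no claim about its performance in moderate samples.

## 6 Appendix

### 6.1 Appendix A: Constructions

Put $\beta=(\sqrt{g_+}+\sqrt{g_-})^2/4$. As $\vartheta$ varies,
$$t(\vartheta)=\beta(1+2\tau\cos\vartheta+\tau^2)$$
ranges over $[g_-,g_+]$.

**The least favorable laws.** Fix a subcube of $[0,1]^p$ with volume $\eta$. Fix a smooth $\phi\ne0$ supported in its interior, with $|\phi|\le1$ and $\int\phi=0$. For $t\in[g_-,g_+]$, let $g_t$ equal $t$ on the subcube and $(1/2-\eta t)/(1-\eta)$ elsewhere. Choose $\eta$ so small that $g_-\le g_t\le g_+$ for all such $t$. Note that $\int g_t=1/2$ and that $g_t$ is affine in $t$.

Let $\delta\in(0,1/2]$, $\varepsilon_a,\varepsilon_b\in(0,1/8]$ and $\varepsilon=\varepsilon_a\varepsilon_b$. Divide $[0,1]^p$ into $k$ congruent cubes, and give each a label $(t,u_a,u_b)\in[g_-,g_+]\times\{\pm1\}^2$. On that cube, in the rescaled coordinate $x\in[0,1]^p$, set
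$$g=g_t(x),\quad a=2+\varepsilon_au_a\phi(x),\quad b=\tfrac12+\varepsilon_bu_b\phi(x),\quad q=\delta,\tag{3}$$
with $Y$ binary. Every cube has probability $1/k$. With $S=A(2V-1)\in\{-1,0,1\}$ and $v_0=(1-\delta)/2$, direct calculation gives
$$\Delta=\delta,\quad \mathbf ES=0,\quad\mathbf ES^2=v_0,\quad\mu=\frac12+\frac{\varepsilon\int\phi^2}{k}\sum_{\text{cubes}}tu_au_b .\tag{4}$$

Given its cube, an observation has the following density with respect to the law with $(g,a,b,q)\equiv(1/2,2,1/2,\delta)$:
$$2g_t(x)+\varepsilon_au_at\cdot2(1-A)\phi(x)+\varepsilon_bu_bt\cdot\frac{2S\phi(x)}{v_0}.\tag{5}$$
This density is at least $g_-$. For a small constant $c_0$, the laws belong to $\mathcal P$ when
$$\varepsilon_a=c_0k^{-s_a/p},\qquad\varepsilon_b=c_0k^{-s_b/p}.\tag{6}$$

**A multi-resolution expansion of $\mu$.** Level $l$ is the partition of $[0,1]^p$ into $k_l=2^{lp}$ dyadic cubes. Let $\Pi_l$ be the $L_2(g)$ projection onto functions that are polynomials of degree at most $\lceil\max(s_a,s_b)\rceil-1$ on each cube. Put $\mu_l=\int(\Pi_la)(\Pi_lb)g$.

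The projections are uniformly bounded in supremum norm, because $g_-\le g\le g_+$ and the local dimension is fixed. Also $\mu-\mu_l=\int(a-\Pi_la)(b-\Pi_lb)g$. Hence
$$\|a-\Pi_la\|_\infty\le Ck_l^{-s_a/p},\quad\|b-\Pi_lb\|_\infty\le Ck_l^{-s_b/p},\quad|\mu-\mu_l|\le Ck_l^{-s}.\tag{7}$$

Let the vector $e$ list a Lebesgue-orthonormal basis of the level 1 space whose first $M$ entries span the level 0 space. Let $J$ consist of the first $M$ columns of the identity matrix. For a cube $Q$ at level $l$, evaluate $e$ at the rescaled position of $X$ in $Q$, and define
$$Z_Q=k_l1\{X\in Q\}(Aee^\top,\ e,\ AVe),\qquad z_Q=\mathbf EZ_Q=(G,y_a,y_b).$$
In rescaled coordinates, $G=\int ee^\top g$, $y_a=\int eag$ and $y_b=\int ebg$. So $z_Q$ is bounded, and $G$ belongs to the set $\mathcal G$ of symmetric matrices with spectrum in $[g_-,g_+]$.

With $G_0=J^\top GJ$, the contribution of $Q$ to $\mu_{l+1}-\mu_l$ is $k_l^{-1}\Phi_l(z_Q)$, where
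$$\Phi_l(z)=y_a^\top G^{-1}y_b-y_a^\top JG_0^{-1}J^\top y_b=R_a^\top F(G)R_b,\tag{8}$$
$$F(G)=(\det G_0)^{-2}G^{-1},\qquad R_j=(\det G_0)(I-GJG_0^{-1}J^\top)y_j,\quad j=a,b.$$
The second equality in (8) follows by multiplying out. At level $l=0$ we drop the terms containing $JG_0^{-1}J^\top$, so that $\Phi_0(z_Q)=\mu_1$. Then
$$\mu_L=\sum_{l<L}k_l^{-1}\sum_Q\Phi_l(z_Q).$$

Each $R_j$ is a polynomial of degree $M+1$ in $z$. For $l\ge1$ it vanishes when $y_j$ is in the range of $GJ$, which is the case if the corresponding function is replaced by its Taylor polynomial on $Q$. Therefore, at $z_Q$ and for all $l\ge0$,
$$|R_a|\le Ck_l^{-s_a/p},\qquad|R_b|\le Ck_l^{-s_b/p}.\tag{9}$$

### 6.2 Appendix B: Mathematical Proofs

**LEMMA A1:** *For each $m\ge1$ there is a finitely supported signed measure $\nu_m$ on $[g_-,g_+]$, of total variation one, such that $\int t^jd\nu_m=0$ for $2\le j\le m$ and $\int t\,d\nu_m\ge c\tau^m$. The measure $\nu_1$ can be taken to be the point mass at $1/2$.*

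**PROOF:** The case $m=1$ is immediate. For $m\ge2$, put mass $(-1)^{i+m}t_i^{-2}/(2m)$ at $t_i=t(i\pi/m)$, $0\le i<2m$. The total variation is at most $g_-^{-2}$.

The average of $(-1)^i\cos(ji\pi/m)$ over $i$ is one if $j$ is an odd multiple of $m$, and zero otherwise. For $2\le j\le m$, $t(\vartheta)^{j-2}$ is a cosine polynomial of degree less than $m$, so the required moments vanish. The Poisson kernel expansion
$$\frac1{t(\vartheta)}=\frac1{\sqrt{g_-g_+}}\Big\{1+2\sum_{j\ge1}(-\tau)^j\cos j\vartheta\Big\}$$
shows that the first moment is $2\tau^m/\{\sqrt{g_-g_+}(1-\tau^{2m})\}$. Normalizing completes the proof. ■

Let $\mathcal F_m$ be the family (3) with every $t$ in the support of $\nu_m$. For a decision $\hat d$, put
$$B=\sup_{\mathcal F_m}|\mathbf E_P\hat d-\mu|,\qquad D^2=\sup_{\mathcal F_m}n\mathbf E_P(\hat d-\tfrac12-\bar S)^2 .$$

**LEMMA A2:** *With $\lambda=k/n$,*
$$B\ge\varepsilon\big\{c\tau^m-CD\,(C/\lambda)^{m/2}e^{C/\lambda}\big\}.$$

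**PROOF:** Define two priors, indexed by $\pm$, under which the labels of the cubes are i.i.d. Draw $t$ from $|\nu_m|$, draw $u_a$ as an independent uniform sign, and set $u_b=\pm u_a\operatorname{sign}\nu_m(\{t\})$. Write $\mathbf E_\pm$ for expectation under the resulting mixtures, and let $U=\hat d-1/2-\bar S$. By (4) and Lemma A1,
$$\mathbf E_+U-\mathbf E_-U\ge c\varepsilon\tau^m-2B.\tag{10}$$

Let $f_{j,\pm}$ be the mixture density of $j$ observations in one cube. Expand the product of the $j$ factors (5). A term has the same expectation under both priors unless it contains odd powers of both $u_a$ and $u_b$. Such a term is, apart from the signs, $t^2$ times a polynomial of degree at most $j-2$ in $t$. It is bounded by $\varepsilon C^j$, and it contributes twice its $\nu_m$-integral to $f_{j,+}-f_{j,-}$.

Thus $f_{j,+}=f_{j,-}$ for $j\le m$. For $j>m$, since $f_{j,\pm}\ge g_-^j$,
$$\int(\sqrt{f_{j,+}}-\sqrt{f_{j,-}})^2\le\varepsilon^2C^j .$$

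The allocation of observations to cubes has the same law under both mixtures. Given the allocation, the cubes are independent. Squared Hellinger distance is subadditive over products, and a cube receives exactly $j$ observations with probability at most $\lambda^{-j}/j!$. The squared Hellinger distance between the two mixtures therefore satisfies
$$\mathsf h^2\le k\varepsilon^2\sum_{j>m}\frac{(C/\lambda)^j}{j!}\le Cn\varepsilon^2(C/\lambda)^me^{C/\lambda}.$$
By the Cauchy-Schwarz inequality,
$$|\mathbf E_+U-\mathbf E_-U|\le\mathsf h\,(2\mathbf E_+U^2+2\mathbf E_-U^2)^{1/2}\le2\mathsf hD/\sqrt n .$$
Combining this with (10) proves the lemma. ■

**LEMMA A3:** *Suppose that Assumptions 1 and 2 hold. Let $\delta\in(0,1/2]$ and $N\ge1$, and suppose that $n\mathbf E_P(\hat d-\mu)^2\le N$ for all $P\in\mathcal P$ with $\Delta=\delta$. Then the maximal absolute bias over these laws is at least $cn^{-s}\exp\{-2\sqrt{s\gamma\log N}\}$. If both the hypothesis and the maximum are restricted to $g\equiv1/2$, it is at least $c(nN)^{-s}$.*

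**PROOF:** Use (6), with $k$ chosen so that $C_*N^{1/m}\le\lambda\le2^pC_*N^{1/m}$, where $C_*\ge1$. Then $n\varepsilon^2\le1$, and (4) gives $D^2\le CN$. The subtracted term in Lemma A2 is at most $C(C/C_*)^{m/2}$. For a large constant $C_*$, this is at most $c\tau^m/2$ for every $m\ge1$. Hence
$$B\ge c\varepsilon\tau^m\ge cn^{-s}N^{-s/m}e^{-\gamma m}.$$
Take $m=\max\{1,\lceil\sqrt{s\log N/\gamma}\rceil\}$ for the first claim and $m=1$ for the second. ■

The next three lemmas use only Assumption 1.

**LEMMA A4:** *There are constants $\kappa,\eta_0>0$ and matrix-valued polynomials $F_m$, of degree at most $m$ in the entries of $G$, such that*

*(a) $\|F-F_m\|\le C(m+1)^\kappa\tau^m$ on $\mathcal G$;*

*(b) $\|F\|\le C$ and $\|F-F_m\|\le C\tau^{m/2}$ on the complex $\eta_0$-neighborhood of $\mathcal G$.*

**PROOF:** For complex $\zeta$, put
$$G(\zeta)=\beta(1+\zeta^2)I+\frac\zeta\tau\{G-\beta(1+\tau^2)I\},$$
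so that $G(0)=\beta I$ and $G(\tau)=G$. For $G\in\mathcal G$, both $G(\zeta)$ and $J^\top G(\zeta)J$ are normal matrices with eigenvalues of the form $\beta(1+2\zeta\cos\vartheta+\zeta^2)$. These have modulus at least $\beta(1-|\zeta|)^2$ when $|\zeta|<1$. So $F(G(\zeta))$ is holomorphic in the unit disc, with norm at most $C(1-|\zeta|)^{-\kappa}$, where $\kappa=4M+2$.

Write $F(G(\zeta))=\sum_jF_{[j]}(G)\zeta^j$. Since $G$ enters only through $\zeta G$, each $F_{[j]}$ is a polynomial of degree at most $j$. Cauchy's estimate on $|\zeta|=1-1/(j+2)$ gives $\|F_{[j]}\|\le C(j+1)^\kappa$ on $\mathcal G$. Thus $F_m=\sum_{j\le m}\tau^jF_{[j]}$ satisfies (a).

By compactness, $F(G(\zeta))$ remains holomorphic and bounded for $|\zeta|\le\sqrt\tau$ and $G$ in a small complex neighborhood of $\mathcal G$. There $\|F_{[j]}\|\le C\tau^{-j/2}$, which gives (b). ■

Write a polynomial of degree $\bar m\le n$ as $\Psi(z)=\sum_j\Psi_j[z,\dots,z]$, with $\Psi_j$ symmetric and $j$-linear. Define
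$$U_l(\Psi)=\frac1{k_l}\sum_Q\sum_{j\le\bar m}\binom nj^{-1}\sum_{i_1<\dots<i_j}\Psi_j[Z_{Q,i_1},\dots,Z_{Q,i_j}].$$
This statistic is unbiased for $k_l^{-1}\sum_Q\Psi(z_Q)$.

**LEMMA A5:** *Suppose that $\|\nabla^j\Psi(z_Q)\|\le C^jj!$ for all $Q$ and $j\ge1$. Then $U_l(\Psi)-\mathbf EU_l(\Psi)$ is the centered sample mean of $k_l^{-1}\sum_Q\nabla\Psi(z_Q)[Z_Q]$ plus a remainder $\xi_l$ satisfying*
$$n\mathbf E\xi_l^2\le C\sum_{j=2}^{\bar m}(C\bar mk_l/n)^{j-1}.$$

**PROOF:** Substitute $Z_{Q,i}=z_Q+(Z_{Q,i}-z_Q)$ and expand. This gives the orthogonal Hoeffding decomposition of $U_l(\Psi)$. Its term of order $j$ is the U-statistic whose kernel is obtained by centering
$$h_j=\frac1{j!\,k_l}\sum_Q\nabla^j\Psi(z_Q)[Z_{Q,1},\dots,Z_{Q,j}]$$
in each argument. Centering does not increase the $L_2$ norm.

We have $|h_j|\le C^jk_l^{j-1}$. Moreover, $h_j=0$ unless all $j$ observations fall in one cube, an event of probability at most $(Hg_+/k_l)^{j-1}$. So the term of order $j$ has variance at most $\binom nj^{-1}C^jk_l^{j-1}$. Now use $\binom nj\ge(n/j)^j$ and sum over $j\ge2$. ■

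We can now define the basic estimator. For $K=k_L\le n^2$ and $l\le L$, put
$$t_l=\log(K/k_l),\qquad m_l=\big\lceil\gamma^{-1}\{st_l+(\kappa+2)\log(2+t_l)\}\big\rceil,$$
and let
$$\hat\mu_K=\sum_{l<L}U_l(\Psi^{(l)}),\qquad\Psi^{(l)}=R_a^\top F_{m_l}R_b .$$
The degree of $\Psi^{(l)}$ is at most $\bar m_l=m_l+2M+2\le C(1+t_l)$, which is below $n$ for large $n$.

**LEMMA A6:** *The following hold uniformly over $\mathcal P$.*

*(i) $|\mathbf E\hat\mu_K-\mu|\le CK^{-s}$.*

*(ii) If $K=O(n)$, then $n\operatorname{Var}\hat\mu_K=O(1)$. If $K\to\infty$ and $K=o(n)$, then $n\mathbf E(\hat\mu_K-\mathbf E\hat\mu_K-\bar\varphi)^2\to0$.*

*(iii) If $K=ne^T$ with $T$ above a constant, then $n\operatorname{Var}\hat\mu_K\le\exp\{\frac s{4\gamma}(T+C\log T)^2\}$.*

**PROOF:** (i) By (9) and Lemma A4(a), level $l$ contributes to $|\mathbf E\hat\mu_K-\mu_L|$ at most
$$Ck_l^{-s}(m_l+1)^\kappa\tau^{m_l}\le CK^{-s}(2+t_l)^{-2}.$$
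Since $t_l=(L-l)p\log2$, these terms sum to $O(K^{-s})$. Then apply (7).

(ii) By Lemma A4(b), the polynomials $\Psi^{(l)}$ are uniformly bounded within complex distance $\eta_0$ of $z_Q$. Cauchy's estimate, with radius $\eta_0/(2j)$ in each of $j$ directions, verifies the hypothesis of Lemma A5.

Consider first the linear terms. The derivative of $y_a^\top G^{-1}y_b$ in the direction $(Aee^\top,e,AVe)$ is
$$\psi_{l+1}\equiv\Pi_{l+1}b(X)+A\,\Pi_{l+1}a(X)\{V-\Pi_{l+1}b(X)\}.$$
Likewise, the derivative of the subtracted term in (8) is $\psi_l$. With $\Phi_l$ in place of $\Psi^{(l)}$, the linear kernels therefore telescope to $\psi_L$, which converges uniformly to $\varphi+\mu$ by (7).

By (9), Lemma A4(b) and Cauchy's estimate, the error from this replacement is at most
$$C\sum_{l<L}\tau^{m_l/2}k_l^{-\min(s_a,s_b)/p}.$$
Since $\tau^{m_l}\le e^{-st_l}$, this is bounded and tends to zero as $L\to\infty$. Thus the linear part has variance $O(1/n)$, and it differs from $\bar\varphi$ by $o(n^{-1/2})$ in $L_2$ when $K\to\infty$.

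For the remainders, put
$$w_l=C\bar m_lk_l/n\le C(1+t_l)e^{-t_l}K/n .$$
If $w_l\le1/2$, Lemma A5 gives $\sqrt n\|\xi_l\|_2\le C\sqrt{w_l}$. When $K=o(n)$ this holds at every level, and the sum is $O(\sqrt{K/n})$. When $K=O(n)$, the exceptional levels have bounded $t_l$. Their number, degrees and values of $w_l$ are then bounded. This proves (ii).

(iii) For large $T$, the levels with $t_l\ge3T$ have $w_l\le e^{-t_l/2}$, and they contribute $O(1)$ to $\sum_l\sqrt n\|\xi_l\|_2$. At each of the other $O(T)$ levels,
$$\bar m_l\le\frac s\gamma(t_l+C\log T),\qquad\log w_l\le T-t_l+C\log T .$$
The inequality $xy\le(x+y)^2/4$ gives
$$\bar m_l\max\{\log w_l,0\}\le\frac s{4\gamma}(T+2C\log T)^2 .$$
By Lemma A5, $n\mathbf E\xi_l^2\le C\bar m_l\max\{1,w_l\}^{\bar m_l}$. Sum the $L_2$ norms, and absorb the factors polynomial in $T$ by enlarging $C$. ■

Replacing $V$ by $1-W$ gives an estimator $\hat\Delta_K$ with the same properties. Under Assumption 2, the estimators $\hat\mu_K\pm\hat\Delta_K/2$ with $K$ of order $n/\log n$ satisfy (1).

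**PROOF OF THEOREM 1:** Put $\delta=\delta_n/2$. Part (iii) follows from (2) and Lemma A3 with a constant $N$.

For (ii), if the maximal regret exceeds $r_n$, it exceeds $\Lambda(r_n)$. Otherwise Lemma A3 applies with $N=r_n$, and the supremum of the last term of (2) is at least $c\Lambda(r_n)$.

For the weak inequality in (i), take $g\equiv1/2$, $a\equiv2$, $q\equiv0$, and $Y$ Bernoulli with constant mean $b$. In this submodel $v=2b(1-b)\le1/2$, and the Fisher information at $b=1/2$ is $2$. By the local asymptotic minimax theorem (Hájek (1972)), the lower limit of the maximal normalized mean squared error is at least the inverse information, $1/2$.

For strictness, suppose that along some subsequence $r_n$ is bounded away from zero and $\sup_P\{\mathcal R_n-v\}\le o(1)$. Since $v$ is bounded, (2) gives a constant $C_1$ such that
$$|\mathbf E_P\hat d-\mu|\le C_1n^{-s}\quad\text{for all }P\in\mathcal P\text{ with }\Delta=\delta.\tag{11}$$
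Take $\mathcal F_1$ with (6) and $k/n\to\lambda_0>0$. We show that $D\to0$ for every fixed $\lambda_0$. Lemma A2 then gives $\liminf n^sB\ge c\lambda_0^{-s}$, which contradicts (11) for small $\lambda_0$.

The following estimates are uniform over $P\in\mathcal F_1$. We have $v(P)=v_0+o(1)$ and $\mu=1/2+o(n^{-1/2})$. So $U=\sqrt n(\hat d-1/2)$ satisfies $\mathbf E_PU^2\le v_0+o(1)$.

Fix $h\in(0,1)$, and obtain $P'$ from $P$ by adding $h/\sqrt n$ to $b$. For large $n$, $P'$ belongs to $\mathcal P$, has length $\delta$, and has mid-point $\mu+h/\sqrt n$. By (11),
$$\mathbf E_{P'}U-\mathbf E_PU=h+o(1).$$
Also $dP'/dP=1+h\chi/\sqrt n$, where $\chi=S/\{v_0+S(b(X)-1/2)\}$ has mean zero and $\|\chi-S/v_0\|_\infty\to0$. The likelihood ratio of the sample is $1+h\sqrt n\bar\chi$ plus a remainder with second moment
$$(1+h^2\mathbf E\chi^2/n)^n-1-h^2\mathbf E\chi^2\le Ch^4 .$$
Hence $\mathbf E_P[U\sqrt n\bar\chi]=1+O(h)+o(1)$. Since $\chi$ and $S$ are both centered, it follows that $\mathbf E_P[U\sqrt n\bar S]=v_0+O(h)+o(1)$. By (4),
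$$\mathbf E_P(U-\sqrt n\bar S)^2\le v_0-2v_0+v_0+O(h)+o(1).$$
Letting $h\downarrow0$ after $n\to\infty$ gives $D\to0$. ■

**PROOF OF THEOREM 3:** The lower bound follows from Lemma A3. For the upper bound, let $K=ne^T$ be the largest power of $2^p$ with
$$T\le2\sqrt{\gamma\log N/s}-C_2\log\log N .$$
Choose $C_2$ large and then $N_0$ large. Then $n\le K\le n^2$, and Lemma A6(iii) gives $n\operatorname{Var}\hat\mu_K\le N/2$. By Lemma A6(i), $n$ times the squared bias is at most $C\le N/2$, so $\hat\mu_K$ satisfies the constraint. Its bias is at most
$$Cn^{-s}e^{-sT}\le n^{-s}\exp\{-2\sqrt{s\gamma\log N}\}(\log N)^C .\qquad■$$

**PROOF OF THEOREM 2:** Suppose first that a bound $\delta\in(0,1]$ on the length is given, and put $r=\delta n^{1-s}$. Fix a large $r_0$ such that $\Lambda$ is increasing and exceeds $N_0$ on $[r_0,\infty)$.

If $r\le r_0$, use $\hat\mu_K$, where $K$ is the largest power of $2^p$ not exceeding $n\max\{r^{1/(2s)},1/\log n\}$. By (2) and Lemma A6(i), its regret on $\mathcal P(\delta)$ is at most
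$$n\operatorname{Var}\hat\mu_K+o(1)+C\sqrt r .$$
By Lemma A6(ii), this is bounded, and it is $v(P)+o(1)$ uniformly when $r\to0$.

If $r>r_0$, use the estimator from the proof of Theorem 3 with $N=\Lambda(r)\le n$. Since $\sqrt{\log N}\ge\sqrt{\log r}-C$, its regret on $\mathcal P(\delta)$ is at most
$$N+r\exp\{-2\sqrt{s\gamma\log N}\}(\log N)^C\le\Lambda(r)(\log r)^{C'}.$$
In both cases the regret is at most $Cn$ on all of $\mathcal P$.

To remove the dependence on $\delta$, set aside $n_0=\lceil n/\log n\rceil$ observations. Let $\hat\pi$ be their average of $A(1-W)$. Its mean $\pi=\int qg$ satisfies $\pi\le\Delta\le H\pi$. By Bernstein's inequality, $|\hat\pi-\pi|\le(\pi+n^{-1/2})/2$ except with probability at most $2\exp(-cn_0/\sqrt n)$. On this event,
$$\hat\delta\equiv\min\{1,H(2\hat\pi+n^{-1/2})\}\quad\text{satisfies}\quad\Delta\le\hat\delta\le C(\Delta+n^{-1/2}).$$

Let $\tilde d$ apply the rule for $\hat\delta$ to the remaining $n(1-o(1))$ observations. By (2), its regret is at most the expectation of its conditional regret given $\hat\delta$. The exceptional event contributes $o(1)$. Off that event, for $P\in\mathcal P(\delta_n)$, the value of $r$ used is at most $Cr_n+o(1)$, because $s>1/2$. All three claims follow, using $\Lambda(Cr)\le C\Lambda(r)$ for $C,r\ge1$. ■

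**PROOF OF THEOREM 4:** (i) By (1), the mid-point has normalized mean squared error $v(P)+o(1)$ and bias $o(n^{-1/2})$, uniformly in $P$. Apply (2).

(ii) Let $\eta_n=\min\{1,(\sqrt n\delta_n)^{-1/2}\}$, which tends to zero, and define
$$\omega(x)=\sup_{n\ge1}\ \min\{nx,1\}\,n^{-1/4}\eta_n^{1/2},\qquad 0<x\le1 .$$
Then $\omega$ is nondecreasing, $\omega(x)/x$ is nonincreasing, and $\omega(1/n)^2\ge\eta_nn^{-1/2}$. Since $\min\{nx,1\}\le(nx)^{1/4}$ and $\eta_n\to0$, we also have $\omega(x)\le x^{1/4}$ and $\omega(x)=o(x^{1/4})$ as $x\to0$.

Let $\mathcal P^*$ consist of the laws in Assumption 1, with $p=1$ and $s_a=s_b=1/4$, for which $a$, $b$ and $q$ have modulus of continuity at most $\omega$.

On $\mathcal P^*$, (7) and (9) hold with $\omega(1/k_l)$ in place of $k_l^{-1/4}$. The proof of Lemma A6(i) then bounds the biases of $\hat\mu_K$ and $\hat\Delta_K$ by
$$CK^{-1/2}\sum_{l\le L}k_l^{1/2}\omega(1/k_l)^2(2+t_l)^{-2}=o(K^{-1/2}).$$
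If $K/n\to0$ slowly enough, this is $o(n^{-1/2})$. Lemma A6(ii) now gives (1).

Suppose that the maximal regret of some decisions is at most a constant $N\ge1$ along a subsequence. Take $\mathcal F_1$ with $\delta=\delta_n/2$, $k=\lceil C_*Nn\rceil$ and $\varepsilon_a=\varepsilon_b=c_0\omega(1/k)$. For small $c_0$ these laws belong to $\mathcal P^*$, because $\omega(1/k)\min\{kx,1\}\le\omega(x)$. Again $n\varepsilon^2\le1$ and $D^2\le CN$. For large $C_*$, Lemma A2 gives
$$B\ge c\,\omega(1/k)^2\ge c_N\eta_nn^{-1/2}$$
for some $c_N>0$. By (2), the maximal regret is at least $c_N\sqrt n\delta_n\eta_n/2$, which diverges. This is a contradiction. ■

**PROOF OF THEOREM 5:** (i) If the maximal regret is at most $N\ge1$, then (2) and the second claim of Lemma A3 give $N\ge cr_nN^{-s}$. This is the lower bound.

When $g\equiv1/2$, we have $G=I/2$, so $U_{L-1}(2y_a^\top y_b)$ is unbiased for $\mu_L$. By Lemma A5 and (7), for $K=k_L\ge n$ its regret is at most
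$$C\{1+K/n+r_n(n/K)^s\}.$$
Take $K$ of order $nr_n^{1/(1+s)}$.

(ii) For $w\ge0$ and $\alpha\in[1,2]$, we have $|w+x|^\alpha\le w^\alpha+\alpha w^{\alpha-1}x+2|x|^\alpha$, with $0^0=1$. Apply this with $w=\Delta/2$ and $x=\pm(\hat\mu_K-\mu)$, where $K$ is of order $n$. Lemma A6 gives
$$\sup_{\mathcal P}\mathcal R_{n,\alpha}(\hat\mu_K,P)\le C(1+n^{\alpha/2-s}).$$

For the lower bound, projecting a decision onto $[0,1]$ does not increase its loss. We may therefore apply Lemma A3 with $N=n$ and $\delta=1/2$. By Jensen's inequality, $\mathcal R_{n,\alpha}\ge cn^{\alpha/2}|\mathbf E_P\hat d-\mu|$ when $\Delta=1/2$. Hence
$$\sup_{\mathcal P}\mathcal R_{n,\alpha}(\hat d,P)\ge cn^{\alpha/2-s}\exp\{-2\sqrt{s\gamma\log n}\}.\qquad■$$
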